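\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,enumerate,hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Sharp thresholds for \L ojasiewicz exponents]{Sharp thresholds for size--independent \L ojasiewicz exponents in composite sparse optimization with Cauchy fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine when the \L ojasiewicz exponent of $f(x)+\beta\norm{Cx}_1$, which governs the rate of descent methods, stays away from $1$ for all problem sizes. Here $f$ is the nonconvex Cauchy denoising fidelity with parameter $a$. Let $\tau$ be $\beta\sqrt a$ times the largest $1$--norm of a column of $C$. If $\tau<1/\sqrt2$, every local minimizer has exponent at most $2/3$, for every matrix and all data. Both constants are optimal: the exponent $2/3$ occurs for arbitrarily small $\tau$, and for each $\tau>1/\sqrt2$ trend filtering on long paths has strict local minimizers with exponents arbitrarily close to $1$. For the anisotropic total variation on square grids the threshold is $\tau=1$, and the worst exponent is $1-(1+o(1))\sqrt{1-\tau}/(\sqrt2\cosh(\pi/2))$ as $\tau\uparrow1$. On the path and grid examples, the enriched second--order method of De los Reyes and Merino exhibits the corresponding slow rates, when it uses the identity as Hessian approximation and starts at suitable points.
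\end{abstract}
\maketitle

\section{Introduction}

Costs of the form $f(x)+\beta\norm{Cx}_1$ are used to recover signals which become sparse after a linear transformation. The incidence matrix of a pixel grid gives the anisotropic total variation, and a graph Laplacian gives trend filtering \cite{WSST}. Under impulsive noise, a natural choice of $f$ is the negative Cauchy log--likelihood \cite{SDZ,MDHY}, which is smooth but not convex.

De los Reyes and Merino \cite{DM} proposed a second--order method for such costs, with Cauchy denoising as their nonconvex application. Following Attouch and Bolte \cite{AB}, their Theorem 4 states the rate $k^{-(1-\theta)/(2\theta-1)}$ for iterates converging to a local solution with \L ojasiewicz exponent $\theta\in(1/2,1)$. The same rate holds for a large class of descent methods \cite{FGP}. Since $\theta$ is left unspecified, the statement allows arbitrarily slow polynomial convergence. We ask how far it can be improved: for which matrices and parameters is there one exponent that works for all data and all problem sizes?

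Explicit exponents for polyhedral penalties are known mainly under convexity or nondegeneracy assumptions. Li and Pong \cite{LP} obtain the exponent $1/2$ when $f$ is, for instance, a strongly convex function of a linear image of $x$. Li, Meng and Yang \cite{LMY} obtain it for smooth functions with a $1$--norm penalty, under second--order conditions at the point. The Cauchy fidelity is not convex, and it can violate such conditions at local minimizers. We know of no earlier exponent for this model that is uniform in the data and the size.

The derivative of a sum of Cauchy losses is a sum of simple fractions whose poles lie on the boundary of a strip. Borodin and Shklyaev \cite{BS} studied approximation by such fractions, and how fast they can tend to zero inside the strip. In our problem finitely many derivatives must vanish exactly, and the optimality conditions exclude the poles from certain intervals. The critical length of these intervals comes from the classical threshold for band--limited minorants of an interval, see \cite{V}.

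Our answers are expressed through the number $\tau$ defined in \eqref{eq:tau}. For $\tau<1/\sqrt2$ and an arbitrary matrix, every local minimizer has exponent at most $2/3$, which corresponds to the rate $1/k$. An example with four unknowns shows that $2/3$ cannot be lowered. The threshold cannot be raised either, since beyond it path Laplacians produce exponents arbitrarily close to $1$. The total variation behaves better: a uniform exponent exists exactly when $\tau<1$, and we find its asymptotic behavior as $\tau\uparrow1$, including the constant. These results concern exponents only; multiplicative constants and neighborhoods depend on the instance. We do not decide the borderline case $\tau=1/\sqrt2$ for general matrices.

Section 2 fixes the setting, and Section 3 collects the elements of the constructions. The thresholds and the rates are proved in Section 4. Section 5 compares them with the parameters used in \cite{DM}.

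\section{Problem formulation}

Let $a,\beta>0$ and $y\in\reals^m$, and let $C$ be a real $n\times m$ matrix with rows $c_e$. We consider
\begin{equation}\label{eq:P}\tag{\bf P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta\norm{Cx}_1,\qquad f(x)=\sum_{j=1}^m\log\big(a+(x_j-y_j)^2\big),
\end{equation}
and we put
\begin{equation}\label{eq:tau}
\tau:=\beta\sqrt a\,\max_j\sum_e|C_{ej}|.
\end{equation}
For the incidence matrix of a square grid of side at least three, and for the Laplacian of a path with at least three vertices, $\tau=4\beta\sqrt a$.

Dividing $x$ and $y$ by $\sqrt a$ replaces $(a,\beta)$ by $(1,\beta\sqrt a)$, up to an additive constant in the cost. In the proofs we therefore take $a=1$ and write $\rho(r)=\log(1+r^2)$. For $r=\cot\alpha$ and $k\ge1$,
\begin{equation}\label{eq:der}
\frac{\rho^{(k)}(r)}{2(-1)^{k-1}(k-1)!}=\re\,(r+\ii)^{-k}=\sin^k\alpha\,\cos k\alpha .
\end{equation}
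In particular,
\begin{equation}\label{eq:four}
\rho'(r)=\sin2\alpha,\qquad \rho^{(4)}(r)=-12\,\frac{1-2\rho'(r)^2}{(1+r^2)^2}.
\end{equation}
The Euclidean norm is denoted by $\norm{\cdot}$. We write $A\asymp B$ if each quantity is bounded by a positive constant times the other.

\subsection{First order optimality conditions}
A point $\bar x$ is critical if $\nabla f(\bar x)+\beta C^\top\xi=0$ for a multiplier $\xi\in[-1,1]^n$ with $\xi_e=\sign\langle c_e,\bar x\rangle$ outside the active set $\mathcal A=\{e:\langle c_e,\bar x\rangle=0\}$. Thus the residuals $r_j=\bar x_j-y_j$ of a critical point satisfy
\begin{equation}\label{eq:force}
|\rho'(r_j)|\le\tau,\qquad j=1,\dots,m .
\end{equation}
We say that \emph{strict complementarity} holds if some multiplier has $|\xi_e|<1$ for all $e\in\mathcal A$. The active subspace is $W=\ker C_{\mathcal A}$, where $C_{\mathcal A}$ consists of the active rows.

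\subsection{The \L ojasiewicz exponent}
\begin{definition}
The exponent $\theta(\bar x)$ of a critical point is the infimum of those $\theta\in[1/2,1)$ for which there is $\kappa>0$ such that
\begin{equation}\label{eq:KL}
\kappa\,|\varphi(x)-\varphi(\bar x)|^\theta\le\dist(0,\partial\varphi(x))\qquad\text{for all $x$ near $\bar x$.}
\end{equation}
\end{definition}

\section{Elements of the constructions}

\subsection{Flat minimizers}
We bound exponents from below by exhibiting slow growth. The link is a standard error bound argument, cf.\ \cite{I}.

\begin{lemma}\label{l:growth}
If \eqref{eq:KL} holds at a strict local minimizer $\bar x$, then $\varphi(x)-\varphi(\bar x)\ge c\norm{x-\bar x}^{1/(1-\theta)}$ near $\bar x$, for some $c>0$.
\end{lemma}
\begin{proof}
Take a closed ball around $\bar x$ on which \eqref{eq:KL} holds and $\bar x$ is the only minimizer. Put $\psi=(\varphi-\varphi(\bar x))^{1-\theta}$ and $c_0=(1-\theta)\kappa/2$. At an interior point $z\ne\bar x$ with minimum norm subgradient $g$, we have $\varphi'(z;-g/\norm g)=-\norm g$. Hence the derivative of $\psi$ in this direction is at most $-2c_0$.

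Let $z$ minimize $\psi(z)+c_0\norm{z-x}$ over the ball. Then $c_0\norm{z-x}\le\psi(x)$, so $z$ is interior when $x$ is near $\bar x$. The derivative bound forces $z=\bar x$, which proves the claim.
\end{proof}

\begin{lemma}\label{l:restrict}
Let $\bar x$ be critical with strict complementarity. At points of $W$ near $\bar x$, the minimum norm subgradient of $\varphi$ is the gradient of $\varphi|_W$. If $\bar x$ is a strict local minimizer of $\varphi|_W$, it is a strict local minimizer of $\varphi$.
\end{lemma}
\begin{proof}
The smooth function $\varphi_0(x)=f(x)+\beta\xi^\top Cx$ has zero gradient at $\bar x$. Near $\bar x$,
\[
\varphi(x)=\varphi_0(x)+\beta\big(\norm{C_{\mathcal A}x}_1-\xi_{\mathcal A}^\top C_{\mathcal A}x\big).
\]
The last term vanishes on $W$, and its subdifferential there is a fixed neighborhood of $0$ in $W^\perp$. This gives the first assertion. The same term is at least $2c\norm{x-\Pi x}$ for some $c>0$, where $\Pi$ is the orthogonal projection onto $W$. Since $\varphi_0$ is $c$--Lipschitz near $\bar x$, we get $\varphi(x)\ge\varphi(\Pi x)+c\norm{x-\Pi x}$.
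\end{proof}

\begin{definition}\label{d:flat}
A strict local minimizer $\bar x$ with strict complementarity is \emph{flat of order $p$} if there is a unit vector $v\in W$ such that
\[
F(t):=\varphi(\bar x+tv)-\varphi(\bar x)=c\,t^p+O(|t|^{p+1}),\qquad c>0,
\]
and the minimum norm subgradient at $\bar x+tv$ is $F'(t)v$ for small $t$.
\end{definition}

By Lemma \ref{l:growth}, such a point satisfies $\theta(\bar x)\ge1-1/p$.

\subsection{Equal weights}
All terms of $f$ have weight one. We pass from positive weights to equal weights by rounding and correcting, in the spirit of Seymour and Zaslavsky \cite{SZ}. Let $\mathbb B$ be the closed unit ball of $\reals^\nu$.

\begin{lemma}\label{l:equal}
Consider a family of $C^1$ curves $V$ in $\reals^\nu$, each defined on an open interval. Suppose that for every $b\ne0$ the function $\langle b,V\rangle$ takes a negative value for some curve, and is nonconstant for some curve. Then there are curves $V_1,\dots,V_J$ of the family, possibly repeated, numbers $\mu_j,\eta>0$, and continuous maps $\alpha_j$ from $\mathbb B$ to the domain of $V_j$, with the following property. If $E_N:\mathbb B\to\reals^\nu$ are continuous and uniformly bounded, and $\norm u\le\eta/2$, then for all large $N$ the equation
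\begin{equation}\label{eq:equal}
\sum_{j=1}^J\lfloor\mu_jN\rfloor\,V_j(\alpha_j(z))+E_N(z)=Nu
\end{equation}
has a solution $z\in\mathbb B$.
\end{lemma}
\begin{proof}
The velocities of the curves span $\reals^\nu$. Choose $\nu$ points with independent velocities and give them weight one. The convex cone generated by all values of the curves lies in no closed half--space, so it is $\reals^\nu$. We can therefore add finitely many points with positive weights so that the weighted sum is zero.

Vary the first $\nu$ points along their curves. The inverse function theorem gives $\eta>0$ and continuous $\alpha_j$ with $\sum_j\mu_jV_j(\alpha_j(z))=\eta z$ on $\mathbb B$. Equation \eqref{eq:equal} now reads $z=u/\eta+O(1/N)$, with a continuous right--hand side. For large $N$, Brouwer's theorem applies.
\end{proof}

\subsection{Balanced residuals}
A nonempty finite family of real numbers $r_j$ is called \emph{$p$--balanced} if
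\[
\sum_j\rho^{(k)}(r_j)=0\qquad\text{for }2\le k<p .
\]
When $\tau<1$, condition \eqref{eq:force} excludes residuals near $\pm1$. The next two lemmas determine how wide a gap a balanced family can leave there.

The function $w(t)=\tanh(\pi t/4)$ maps the strip $\Sigma=\{|\im t|<1\}$ conformally onto the unit disc, with $w(0)=0$. Put
\[
\omega:=|w'(1+\ii)|=\frac{\pi}{2\cosh(\pi/2)},\qquad t_p(z):=1+\ii+\frac z{\omega p}.
\]
Since $\log|w|$ vanishes on $\partial\Sigma$ and has outer normal derivative $\omega$ at $1+\ii$,
\begin{equation}\label{eq:w}
|w(t_p(z))|^p\to e^{\im z}\qquad\text{locally uniformly in $z\in\mathbb C$, as }p\to\infty .
\end{equation}

\begin{lemma}\label{l:gap}
Let $D>\pi$. For all large $p$, every $p$--balanced family has a member with $|r_j-1|<D/(\omega p)$.
\end{lemma}
\begin{proof}
Suppose there are counterexamples for a sequence $p\to\infty$. We pass to subsequences without relabeling. For each family put $\lambda=\sum_j(1+r_j^2)^{-1}$, $b=\sum_jr_j(1+r_j^2)^{-1}$, and
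\[
G(t)=\frac1\lambda\Big(\sum_j\frac1{r_j-t-\ii}-b\Big),\qquad
H(t)=\frac1\lambda\Big(b-\sum_j\frac1{r_j-t+\ii}\Big).
\]
Then $\im G>0$ for $\im t>-1$, $\im H>0$ for $\im t<1$, and $G(0)=H(0)=\ii$. Moreover,
\[
\lambda\,(H(t)-G(t))=\sum_j\big(\rho'(t-r_j)-\rho'(-r_j)\big)
\]
vanishes at $0$ to order at least $p-1$. Let $M(\zeta)=(\zeta-\ii)/(\zeta+\ii)$, which maps the upper half--plane onto the unit disc. We can write
\begin{equation}\label{eq:chi}
M\circ H-M\circ G=w^{p-1}\chi ,
\end{equation}
where $\chi$ is bounded and holomorphic in $\Sigma$ and continuous up to $\partial\Sigma$. By the maximum principle, $|\chi|\le2$.

By Montel's theorem, $M\circ G$ and $M\circ H$ converge locally uniformly in their respective half--planes. The limits agree in $\Sigma$ by \eqref{eq:chi}. Together they define a bounded entire function which vanishes at $0$, hence everywhere. Thus $M\circ G\to0$ uniformly near the segment $[0,2]+\ii$, and $|\chi|\le1+o(1)$ on this segment.

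Fix $z$ with $\im z<0$. The harmonic measure of the segment, seen from $t_p(z)$, tends to one. The two--constants theorem gives $|\chi(t_p(z))|\le1+o(1)$. By \eqref{eq:w} and \eqref{eq:chi}, the functions $h_p=H\circ t_p$ satisfy
\begin{equation}\label{eq:limsup}
\limsup_{p\to\infty}|M(h_p(z))|\le e^{\im z},\qquad \im z<0 .
\end{equation}

Explicitly,
\[
h_p(z)=\frac b\lambda+\frac{\omega p}\lambda\sum_j\frac1{z-z_j},\qquad z_j=\omega p\,(r_j-1),\quad |z_j|\ge D .
\]
By \eqref{eq:limsup} the values $h_p(-\ii)$ are bounded, and so are their imaginary parts $\omega p\lambda^{-1}\sum_j(1+z_j^2)^{-1}$. Hence $h_p'$, and then $h_p$, are locally uniformly bounded in $\mathbb C\setminus\{s\in\reals:|s|\ge D\}$. A limit $h$ is holomorphic there, is real on $(-D,D)$, and satisfies
\[
\frac{4\im h(z)}{|h(z)+\ii|^2}=1-|M(h(z))|^2\ge1-e^{2\im z},\qquad\im z<0 .
\]
Put $z=s-\ii\varepsilon$ with $|s|<D$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain
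\[
-(\arctan h)'(s)=\frac{-h'(s)}{1+h(s)^2}\ge\frac12 .
\]
Integration over $(-D,D)$ gives $\pi\ge D$, a contradiction.
\end{proof}

\begin{lemma}\label{l:dual}
Let $0<D<\pi$. For all large even $p$ and all real coefficients $b_2,b_4,\dots,b_p$, not all zero, the function
\[
U(r)=\sum_{k=2,4,\dots,p}b_k\re\,(r+\ii)^{-k}
\]
is negative at some $r>0$ with $|r-1|>D/(\omega p)$.
\end{lemma}
\begin{proof}
Suppose again that there are counterexamples for a sequence $p\to\infty$. With $R(t)=\sum_kb_kt^{-k}$ we have
\[
U(r)=\tfrac12\big(R(r+\ii)+R(r-\ii)\big),
\]
which also defines $U$ for complex $r$. This rational function is even and has poles, so it is not zero. Its integral over $\reals$ vanishes because $k\ge2$. We normalize it by $\int_\reals|U|\,dr=1/(\omega p)$.

The variable $\zeta=1-2\ii/t$ maps $\im t>1$ onto the unit disc, and $R=\sum_{k=1}^pa_k(\zeta^k-1)$ for suitable $a_k$. On the line $t=r+\ii$ we have $\zeta=e^{\ii\vartheta}$, $\re R=U$ and $|d\vartheta|=2\,dr/(1+r^2)$. Therefore
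\[
|a_k|=\frac1\pi\Big|\int Ue^{-\ii k\vartheta}d\vartheta\Big|\le\frac2{\pi\omega p}.
\]
It follows that $|R|\le c:=4/(\pi\omega)$ for $\im t\ge1$, and by conjugation for $\im t\le-1$. The maximum principle gives $|Rw^p|\le c$ in $\Sigma$. By \eqref{eq:w}, a subsequence of the functions $u_p(z)=U(1+z/(\omega p))$ converges locally uniformly to an entire function $u$ with $|u(z)|\le ce^{|\im z|}$.

On $(-\omega p,\infty)$ the positive and negative parts of $u_p$ both have integral $1/4$, and the negative part is supported in $[-D,D]$. Hence $u\ge0$ on $\reals\setminus[-D,D]$ and $\int u^-=1/4$, while $\int u^+\le1/4$ by Fatou's lemma. So $u$ is integrable and nonzero, with $\int u\le0$.

By the Paley--Wiener theorem, the continuous function $\sigma\mapsto\int u(s)e^{-\ii\sigma s}ds$ vanishes for $|\sigma|\ge1$. The periodization of $u$ thus has only one nonzero Fourier coefficient at most, and
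\[
2\pi\sum_{l\in\mathbb Z}u(s+2\pi l)=\int_\reals u\le0\qquad\text{for almost every }s .
\]
For $s\in(D,2\pi-D)$ all terms on the left are nonnegative. Hence $u$ vanishes on this interval, and so identically. This is a contradiction.
\end{proof}

\section{Convergence analysis}

We begin with an arbitrary matrix.

\begin{theorem}\label{t:general}
Let $\tau<1/\sqrt2$. Every local minimizer $\bar x$ of \eqref{eq:P} is strict, $\theta(\bar x)\in\{1/2,2/3\}$, and \eqref{eq:KL} holds with $\theta=\theta(\bar x)$. Under strict complementarity, $\theta(\bar x)=1/2$.
\end{theorem}
\begin{proof}
The directional derivative $h(d)=\varphi'(\bar x;d)$ is nonnegative, convex, piecewise linear and positively homogeneous. Put
\[
\Delta(d)=\varphi(\bar x+d)-\varphi(\bar x),\qquad Q_k(d)=\frac1{k!}\sum_j\rho^{(k)}(r_j)\,d_j^k .
\]
For small $d$ and $g\in\partial\varphi(\bar x+d)$, Taylor's formula and Euler's identity give
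\begin{align}
\Delta(d)&=h(d)+Q_2(d)+Q_3(d)+Q_4(d)+O(\norm d^5),\label{eq:exp1}\\
\langle g,d\rangle&=h(d)+2Q_2(d)+3Q_3(d)+O(\norm d^4).\label{eq:exp2}
\end{align}
By \eqref{eq:four} and \eqref{eq:force}, $Q_4(d)<0$ for every $d\ne0$. Let $K=\{d:h(d)=0\}$ and $Z=\{d\in K:Q_2(d)=0\}$. Applying \eqref{eq:exp1} along rays, local minimality yields
\begin{equation}\label{eq:signs}
Q_2\ge0\ \text{ on }K,\qquad Q_3>0\ \text{ on }Z\setminus\{0\}.
\end{equation}
The rest of the proof uses only $h\ge0$ and \eqref{eq:signs}.

Let $\hat d$ be the projection of $d$ onto the polyhedral cone $K$, and set
\[
E(d)=h(d)+Q_2(\hat d)+\norm{\hat d}^3 .
\]
Hoffman's error bound gives $h(d)\ge c\norm{d-\hat d}$ with $c>0$. Hence, as $d\to0$, we have $\norm d^3=O(E(d))$ and $Q_k(d)-Q_k(\hat d)=O(\norm d\,h(d))$ for $k=2,3$.

By \eqref{eq:signs}, $\max\{Q_2,Q_3\}$ is bounded below by some $c'>0$ on the unit vectors of $K$. So $Q_2(\hat d)\ge c'\norm{\hat d}^2$ or $Q_3(\hat d)\ge c'\norm{\hat d}^3$. In either case, for small $d$, both $Q_2(\hat d)+Q_3(\hat d)$ and $2Q_2(\hat d)+3Q_3(\hat d)$ are comparable to $Q_2(\hat d)+\norm{\hat d}^3$. Inserting this in \eqref{eq:exp1} and \eqref{eq:exp2}, we obtain
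\begin{equation}\label{eq:comp}
\Delta(d)\asymp E(d)\asymp\langle g,d\rangle .
\end{equation}
In particular $\bar x$ is a strict local minimizer and $\norm d=O(\Delta(d)^{1/3})$. Since $\Delta(d)=O(\norm g\norm d)$, inequality \eqref{eq:KL} holds with $\theta=2/3$.

If $Z=\{0\}$, then $\norm d^2=O(E(d))$, and the same argument gives $\theta=1/2$. If $Z$ contains some $d\ne0$, then $\Delta(td)=O(t^3)$ for $t\downarrow0$, and Lemma \ref{l:growth} shows that $\theta(\bar x)=2/3$. Finally, under strict complementarity $K=W$, so $Z=-Z$. As $Q_3$ is odd, \eqref{eq:signs} forces $Z=\{0\}$.
\end{proof}

\begin{example}
The exponent $2/3$ occurs for arbitrarily small $\tau$. Let $a=1$, $m=4$, $s>\sqrt3$, $\bar x=0$ and $y=-(0,s,s,s)$. Put
\[
q=\nabla f(0)=\rho'(s)\,(0,1,1,1),\qquad d=\big(\sqrt{-17\rho''(s)/2},\,3,\,-2,\,-2\big).
\]
Let the rows of $\beta C$ be $q,\varepsilon b_1,\varepsilon b_2,\varepsilon b_3$, where $\varepsilon>0$ and the $b_l$ form an orthonormal basis of $d^\perp$. Then
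\[
h(x)=\langle q,x\rangle+|\langle q,x\rangle|+\varepsilon\sum_l|\langle b_l,x\rangle|\ge0 .
\]
Since $\langle q,d\rangle<0$, the cone $K$ is the ray through $d$. Moreover $Q_2(d)=0$, and $Q_3(d)=11\rho'''(s)/6>0$ by \eqref{eq:der}. Thus \eqref{eq:signs} holds with $Z\ne\{0\}$. By the proof above, $0$ is a strict local minimizer with exponent $2/3$. Here $\tau\le\rho'(s)+3\varepsilon$, which is small for large $s$ and small $\varepsilon$.
\end{example}

Next we show that the constant $1/\sqrt2$ is optimal, already for the trend filtering operator of \cite[Section 5.3]{DM} on a path.

\begin{theorem}\label{t:trend}
Let $4\beta\sqrt a>1/\sqrt2$ and let $p\ge4$ be even. There are a path and data $y$ such that \eqref{eq:P}, with $C$ the Laplacian of the path, has a strict local minimizer which is flat of order $p$. In particular, its exponent is at least $1-1/p$.
\end{theorem}
\begin{proof}
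\emph{Step 1: pairs of residuals.} Choose $\alpha_*\in(\pi/8,\pi/4)$ with $\sin2\alpha_*<4\beta$. For $\alpha\in(0,\alpha_*)$ consider the four types of pairs
\[
(r,r')=(\cot\alpha,-\cot\alpha),\quad(\tan\alpha,-\tan\alpha),\quad(\cot\alpha,-\tan\alpha),\quad(\tan\alpha,-\cot\alpha).
\]
All of them satisfy $\rho'(r)=\sin2\alpha=-\rho'(r')$. Put $S_k=\rho^{(k)}(r)+\rho^{(k)}(r')$. For each $k\ge2$, the quantity $S_k$ takes both signs, and it is nonconstant in $\alpha$ for some type. Indeed, by \eqref{eq:der}:
\begin{enumerate}[(i)]
\item $S_2$ is negative and nonconstant for the first type, and positive for the second;
\item for even $k\ge4$, $S_k$ changes sign for the first type, because $k\alpha_*>\pi/2$;
\item for odd $k\ge3$, the third type gives $S_k=-\rho^{(k+1)}(0)\,\alpha+O(\alpha^2)$ with $\rho^{(k+1)}(0)\ne0$, and the fourth type gives the opposite value.
\end{enumerate}
For each type and each $\ell\in(0,1)$ define the curve
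\[
V(\alpha)=(S_2,\ \ell^2S_2,\ \ell^3S_3,\ \dots,\ \ell^pS_p)\in\reals^p .
\]
Given $b\ne0$, its first nonzero entry determines the lowest power of $\ell$ in $\langle b,V\rangle$. We may choose the type and $\alpha$ so that the coefficient of this power is negative, or so that it has nonzero derivative in $\alpha$. Taking $\ell$ small verifies the hypotheses of Lemma \ref{l:equal}. We obtain types, positions $\ell_j$, weights $\mu_j$, functions $\alpha_j(z)$ and a number $\eta$.

\emph{Step 2: the critical point.} Let $N$ be large. All constants below are independent of $N$ and $z\in\mathbb B$. Take the path with vertices $-T,\dots,T$, where $T=N^2$, so that
\[
(Cx)_l=2x_l-x_{l-1}-x_{l+1}\quad(|l|<T),\qquad (Cx)_{\pm T}=x_{\pm T}-x_{\pm(T-1)} .
\]
Put $\bar x_l=l$. Then $(C\bar x)_{\pm T}=\pm1$, the other rows are active, and $W$ consists of the affine sequences.

Choose disjoint blocks $I_j$ of $2\lfloor\mu_jN\rfloor$ consecutive vertices, within distance $O(N)$ of $\ell_jT$. Let $L=\lceil2\beta\rceil$. Call \emph{background} the vertices of $\{1,\dots,T-L\}$ outside the blocks, and define
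\[
\xi_l=\begin{cases}
(-1)^l\sin(2\alpha_j(z))/(4\beta),& l\in I_j,\\
(-1)^l/N,& l\text{ in the background},\\
1-(T-l)/L,& T-L<l\le T .
\end{cases}
\]
Set $\xi_0=0$, $\xi_{-l}=-\xi_l$ and $q=-\beta C^\top\xi$. Then $\xi_{\pm T}=\pm1$, and $|\xi_l|<1$ for the other $l$. For $l\ge1$ we choose $r_l$ with $\rho'(r_l)=q_l$ as follows.
\begin{enumerate}[(a)]
\item If $l$ and both its neighbors lie in $I_j$, then $q_l=-(-1)^l\sin(2\alpha_j(z))$. Take the member of the $j$th pair that has the sign of $q_l$.
\item If $l$ and both its neighbors lie in the background, then $|q_l|=4\beta/N$. Take the solution with $|r_l|>1$. Then $|r_l|\asymp N$, and $\rho^{(k)}(r_l)=O(N^{-2})$ for $2\le k\le p$.
\item There remain $O(1)$ vertices, at which $|q_l|\le\max\{\sin2\alpha_*,\ \beta/L+4\beta/N\}<1$. Take the solution with $|r_l|<1$, which depends continuously on $z$.
\end{enumerate}
Finally, put $r_0=0$, $r_{-l}=-r_l$ and $y=\bar x-r$. Since $q_{-l}=-q_l$, we have $\nabla f(\bar x)=q$. Thus $\bar x$ is critical with strict complementarity.

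\emph{Step 3: cancellation.} On $I_j$ we have $l/T=\ell_j+O(1/N)$. Together with (a)--(c), this gives
\[
\sum_{l=1}^T\Big(\rho''(r_l),\ (l/T)^2\rho''(r_l),\ \dots,\ (l/T)^p\rho^{(p)}(r_l)\Big)=\sum_j\lfloor\mu_jN\rfloor V_j(\alpha_j(z))+E_N(z),
\]
with $E_N$ continuous and uniformly bounded. By Lemma \ref{l:equal} we can choose $N$ and $z$ so that this vector equals $\frac{N\eta}4(1,0,\dots,0,1)$.

Near $\bar x$, the restriction of $\varphi$ to $W$ is
\[
\Phi(s,t)=\sum_{l=-T}^T\rho(r_l+s+tl/T)+2\beta(1+t/T).
\]
This function is even in $s$ and has zero gradient at the origin. By the choice of $z$, $\partial_s^2\Phi(0,0)>0$ and $\Phi(0,t)-\Phi(0,0)=ct^p+O(|t|^{p+1})$ with $c>0$. Hence $\Phi(s,t)-\Phi(0,0)\asymp s^2+t^p$. The sequence $(l)_l$ is orthogonal to the constants, and $\partial_s\Phi(0,t)=0$. By Lemma \ref{l:restrict}, $\bar x$ is flat of order $p$ with $v$ parallel to $(l)_l$.
\end{proof}

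In this construction the unknowns move at different speeds along $v$. For the total variation all pixels of a plateau move at the same speed, and this raises the threshold.

\begin{theorem}\label{t:tv}
Let $\Theta(\tau)$ be the supremum of $\theta(\bar x)$ over all square grids, all data and all local minimizers of \eqref{eq:P}, where $C$ is the incidence matrix of the grid and $4\beta\sqrt a=\tau$. Then $\Theta(\tau)<1$ if and only if $\tau<1$, and
\[
\lim_{\tau\uparrow1}\frac{1-\Theta(\tau)}{\sqrt{1-\tau}}=\frac1{\sqrt2\cosh(\pi/2)} .
\]
The upper bounds on the exponent hold at all critical points and for the incidence matrix of every graph, with $\tau$ given by \eqref{eq:tau}. The lower bounds are realized by flat minimizers.
\end{theorem}
\begin{proof}
For $\tau<1$, the set $\{r:\rho'(r)\ge\tau\}$ is the interval with endpoints
\begin{equation}\label{eq:ends}
\frac{1\pm\sqrt{1-\tau^2}}\tau=1\pm\sqrt{2(1-\tau)}+O(1-\tau),\qquad\tau\uparrow1 .
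\end{equation}
Note also that $\pi/(\omega\sqrt2)=\sqrt2\cosh(\pi/2)$.

\emph{Upper bound.} Let $\tau<1$. By Lemma \ref{l:gap} and \eqref{eq:ends}, there is a largest integer $P=P(\tau)\ge2$ for which some $P$--balanced family satisfies \eqref{eq:force}, and
\begin{equation}\label{eq:Pbound}
\limsup_{\tau\uparrow1}P(\tau)\sqrt{1-\tau}\le\sqrt2\cosh(\pi/2).
\end{equation}
We show that \eqref{eq:KL} holds with $\theta=1-1/P$ at every critical point $\bar x$, on every graph.

Take $x$ so near $\bar x$ that $\bar x_j<\bar x_l$ implies $x_j<x_l$. Partition the vertices into the sets $S$ on which $x$ takes its distinct values. On each $S$, the difference $x-\bar x$ is a constant $s_S$. With $\sigma=\sign(Cx)$ we have $\norm{Cx}_1=\sigma^\top Cx$ and $\norm{C\bar x}_1=\sigma^\top C\bar x$. Therefore
\[
\varphi(x)-\varphi(\bar x)=\sum_S\psi_S(s_S),\qquad
\psi_S(s)=\sum_{j\in S}\big(\rho(r_j+s)-\rho(r_j)\big)+s\,\beta\sigma^\top C\mathbf 1_S .
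\]
The vector $C\mathbf 1_S$ vanishes on all edges which are active at $x$. Hence every $g\in\partial\varphi(x)$ satisfies $\langle g,\mathbf 1_S\rangle=\psi_S'(s_S)$.

The family $(r_j)_{j\in S}$ is not $(P+1)$--balanced, so $\psi_S$ has a zero of order at most $P$ at the origin. Consequently $|\psi_S(s)|^{1-1/P}=O(|\psi_S'(s)|)$ as $s\to0$. Only finitely many functions $\psi_S$ occur as $x$ varies. By subadditivity of $t\mapsto t^{1-1/P}$,
\[
|\varphi(x)-\varphi(\bar x)|^{1-1/P}\le\sum_S|\psi_S(s_S)|^{1-1/P}=O(\norm g).
\]

\emph{Lower bound.} Fix $D\in(0,\pi)$ and a large even $p$, put $\delta=D/(\omega p)$, and assume that
\begin{equation}\label{eq:allowed}
\rho'(r)<\tau\qquad\text{for all }r\in(0,1-\delta)\cup(1+\delta,\infty).
\end{equation}
If $\tau\ge1$, this holds for every large $p$. As $\tau\uparrow1$, by \eqref{eq:ends} it holds for some even $p=(1+o(1))D/(\omega\sqrt{2(1-\tau)})$. Since $D$ can be taken arbitrarily close to $\pi$, it suffices to construct a minimizer which is flat of order $p$.

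Consider the curve $V=(\rho'',\rho^{(4)},\dots,\rho^{(p)})$ on each of the two intervals in \eqref{eq:allowed}. By \eqref{eq:der} and Lemma \ref{l:dual}, $\langle b,V\rangle$ takes a negative value for each $b\ne0$. It is also nonconstant on each interval, being a nonzero rational function which vanishes at infinity. Lemma \ref{l:equal} provides $\mu_j$, $\alpha_j(z)$ and $\eta$. By compactness of $\mathbb B$, there is $\tau'<\tau$ with $0<\rho'(\alpha_j(z))\le\tau'$ for all $j$ and $z$.

Take a square grid with $O(N)$ pixels, tiled by at least $\sum_j\lfloor\mu_jN\rfloor$ tiles of size $4\times4$. In a tile with coordinates $\{0,1,2,3\}^2$, the pixels $(1,1)$ and $(2,2)$ are joined by four edge--disjoint paths. Two pass through $(2,1)$ and $(1,2)$. The third passes through
\[
(1,0),\ (2,0),\ (3,0),\ (3,1),\ (3,2),
\]
and the fourth is its mirror image in the diagonal. For each $j$, use $\lfloor\mu_jN\rfloor$ tiles and give these two pixels the residuals $\pm\alpha_j(z)$. The remaining pixels are even in number; give half of them the residual $N^2$ and half the residual $-N^2$. Put $\bar x=0$ and $y=-r$.

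A multiplier is a flow $\xi$ on the edges with $\beta C^\top\xi=-(\rho'(r_l))_l$. We split the flow of each pair equally among its four paths, which gives $|\xi_e|\le\tau'/(4\beta)=\tau'/\tau$. The values of $\rho'$ at the remaining pixels sum to zero, and their absolute values sum to $O(1/N)$. Routing them along a spanning tree changes each $\xi_e$ by $O(1/N)$. For large $N$, therefore, $\bar x$ is critical with strict complementarity.

Here $W$ consists of the constant images, and $\varphi(t\mathbf 1)=\sum_l\rho(r_l+t)$ is even in $t$. Its derivatives of orders $2,4,\dots,p$ at $t=0$ form twice the left--hand side of \eqref{eq:equal}, with a bounded $E_N$ coming from the residuals $\pm N^2$. We solve \eqref{eq:equal} with $u=(0,\dots,0,\eta/2)$. By Lemma \ref{l:restrict}, $\bar x$ is then flat of order $p$.
\end{proof}

It remains to translate exponents into rates. We call $\{x^k\}$ a \emph{descent sequence} if there are $c_1,c_2>0$ such that, for all $k$,
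\[
c_1\norm{x^{k+1}-x^k}^2\le\varphi(x^k)-\varphi(x^{k+1}),\qquad
c_2\dist(0,\partial\varphi(x^{k+1}))\le\norm{x^{k+1}-x^k}.
\]
We use \cite[Theorem 4]{FGP}. It states that if a descent sequence converges to a point where \eqref{eq:KL} holds, then the error decays geometrically for $\theta=1/2$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta\in(1/2,1)$.

Algorithm 1 of \cite{DM} computes the minimum norm subgradient $g^k$, with multiplier $\xi^k$, and solves
\[
(B^k+\beta\Gamma^k)d^k=-g^k,\qquad \Gamma^k=\gamma_k\sum_{e:\,|\langle c_e,x^k\rangle|\le1/\gamma_k}c_e^\top c_e .
\]
It then projects $x^k+s_kd^k$ onto the common kernel of the rows whose sign at this point differs from that of $\xi^k_e$.

\begin{theorem}[Rate of convergence]\label{t:rate}
The following hold for \eqref{eq:P}.
\begin{enumerate}[(i)]
\item If $\tau<1/\sqrt2$, every descent sequence converging to a local minimizer $\bar x$ satisfies $\norm{x^k-\bar x}=O(1/k)$. Under strict complementarity the error decays geometrically.
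\item If $C$ is the incidence matrix of a graph and $\tau<1$, every descent sequence converging to a critical point $\bar x$ satisfies $\norm{x^k-\bar x}=O(k^{-\sigma(\tau)})$. Here $\sigma(\tau)>0$ depends only on $\tau$, and $\sigma(\tau)\sim\sqrt{1-\tau}/(\sqrt2\cosh(\pi/2))$ as $\tau\uparrow1$.
\item Let $\bar x$ be a flat minimizer of order $p$ constructed in Theorem \ref{t:trend} or \ref{t:tv}. Run Algorithm 1 of \cite{DM} from $\bar x+t_0v$, with $t_0>0$ small, $B^k=I$, any $\gamma_k\ge2/\sqrt a$ and any steps $s_k\in(0,1]$. Then, for some $c>0$,
\[
\norm{x^k-\bar x}\ge c\,k^{-1/(p-2)},\qquad k\ge1 .
\]
If $\inf_ks_k>0$, the iterates form a descent sequence and $\norm{x^k-\bar x}\asymp k^{-1/(p-2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{t:general}. For (ii), take $\sigma(\tau)=1/(\max\{P(\tau),3\}-2)$, with $P(\tau)$ as in the proof of Theorem \ref{t:tv}. The asymptotic formula follows from \eqref{eq:Pbound} and the matching lower bound in that proof.

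For (iii), suppose that $x^k=\bar x+t_kv$ with $0<t_k\le t_0$. By Definition \ref{d:flat}, $g^k=F'(t_k)v$. On the grid all rows are active. On the path the two inactive rows have values near $\pm\sqrt a$ in the original variables, so they do not enter $\Gamma^k$. In both cases $\Gamma^kv=0$, and hence $d^k=-g^k$. The trial point lies in $W$ and the inactive rows keep their signs, so the projection leaves it unchanged. Thus
\[
t_{k+1}=t_k-s_kF'(t_k),\qquad F'(t)\asymp t^{p-1}\quad(t\downarrow0).
\]
For small $t_0$ this gives $0<t_{k+1}<t_k$ and $t_{k+1}^{2-p}-t_k^{2-p}\asymp s_k$. Summation over $k$ proves both estimates. Finally, $F(t_k)-F(t_{k+1})\asymp s_kF'(t_k)^2$ and $F'(t_{k+1})\asymp F'(t_k)$. These give the two descent inequalities when $\inf_ks_k>0$.
\end{proof}

By (iii) and Theorems \ref{t:trend} and \ref{t:tv}, no power of $k$ bounds the error of all descent sequences converging to local minimizers, on paths with $\tau>1/\sqrt2$ or on grids with $\tau\ge1$. The asymptotic formula in (ii) cannot be improved either.

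\section{Application to image restoration}

The Cauchy denoising experiment of \cite[Section 5.2]{DM} uses nine pairs $(a,\beta)$. If $C$ consists of the unscaled horizontal and vertical differences, they give the following rounded values of $\tau$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\beta=0.1$ & $\beta=0.25$ & $\beta=0.5$\\ \hline
$a=0.3$ & $0.22$ & $0.55$ & $1.10$\\
$a=0.6$ & $0.31$ & $0.77$ & $1.55$\\
$a=0.9$ & $0.38$ & $0.95$ & $1.90$
\end{tabular}
\end{center}
All three regimes occur. For the four pairs with $\tau<1/\sqrt2$, the exponent is at most $2/3$ at every local minimizer of every image. For the two pairs between $1/\sqrt2$ and $1$, there is still an exponent below one that serves all images. For the three pairs with $\beta=0.5$, there is none.

The last statement concerns the worst case over all resolutions. Our examples have finely tuned data with large outliers, their size grows with $p$, and we do not claim that their minimizers are global.

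\end{document}
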